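# Can One Pair at a Time Rank Every Agent? Near-Tight Bounds for Ideal Query Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing artificial intelligence (AI) agents is expensive when the queries that separate them are rare. A recent method, DASE, generates queries for one pair of agents at a time and scores all $K$ agents on each query. Its explicit selection guarantee requires the pair to stay fixed. We study how far this design can go when only noiseless scores are observed and the generator is ideal, sampling the deployment distribution conditioned on disagreement of the requested pair. We show that
$$O\big(K\varepsilon^{-2}\log(K/\delta)+K\log^3K\,\log(1/\delta)\big)$$
rounds suffice to estimate, to accuracy $\varepsilon$ and with probability $1-\delta$, every pair's mean score difference on its own disagreement region. The regions may overlap arbitrarily, and their probabilities may be unknown and arbitrarily small. The bound is optimal up to a constant when $\varepsilon\le(\log K)^{-3/2}$. Ranking needs quadratically many rounds in the worst case if pairs are fixed in advance or only the requested pair is scored. Separately, for noiseless scores and a generator that always returns a diagnostic query, we determine exactly how many diagnostic queries can be guaranteed to every pair. The answer is given by the extremal number of graphs without short cycles.

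## 1 Introduction

A team with many candidate agents often needs more than one winner. The best agent may prove too slow or too costly, so the team wants an ordering that remains useful on any shortlist. The required comparisons can differ greatly in difficulty. Two unrelated models may disagree on a third of all queries, while two versions of one model disagree on one query in a million.

Anonymous (2027) proposes Diagnostic Agent Selection via Exploration (DASE) to handle such rare disagreements. In each round, DASE names a leader and a challenger, asks a generator for queries that separate them, and scores all agents on one of those queries. Theorem 1 of that paper counts the queries that separate the pair being targeted. Its Theorem 13 turns this count into a selection guarantee for a fixed pair, on a finite query space that is fully visited during warmup. Changing pairs are left open. Treating every pair separately would take order $K^2$ rounds, so the question is how much a query generated for one pair can do for the others.

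This question connects to active model comparison and to learning from pairwise choices. Sawade et al. (2012) correct for targeted sampling using known sampling probabilities. A generator does not supply those probabilities, which leads to a biased-sampling problem with unknown normalizers (Vardi, 1985). For binary scores, the winner on a random disagreement follows the choice model of Restle (1961). If each query is solved by at most one agent, this is the Bradley–Terry model. There, Chierichetti et al. (2026) learn all choice probabilities, even for larger sets of agents, with an optimal $\Theta(K\varepsilon^{-2}\log K)$ comparisons. Falahatgar et al. (2018) learn all pairwise probabilities with near-linearly many comparisons under strong stochastic transitivity and a stochastic triangle inequality. General agents need not satisfy these assumptions, and without the triangle inequality, ranking from comparisons can take quadratically many of them (Falahatgar et al., 2017).

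In this work, we show that scoring all agents removes this barrier. Our main model has noiseless scores and a generator that samples each disagreement region in its deployment proportions.

We make three contributions. First, in this model, we estimate all pairwise margins with a near-linear budget and no assumption on how the agents' errors overlap. The leading term equals the Bradley–Terry rate, although our bound has an additive term that is unnecessary in that special case. Second, we prove that the leading term is optimal, and that both adaptive targeting and scoring agents outside the pair are necessary. Third, for noiseless scores and any generator that always returns a diagnostic query, we find the exact worst-case count of diagnostic queries that can be guaranteed to all pairs at once.

## 2 Problem Setup

### 2.1 Setting

There are $K\ge2$ agents and a deployment distribution $\mathcal D$ on a query space $\mathcal X$. Agent $k$ has a measurable score $\mu_k:\mathcal X\to[0,1]$ and deployment value $V_k=\mathbb E_{\mathcal D}[\mu_k(X)]$. A round evaluates one query and reveals all $K$ scores. Scores are noiseless except in Corollary 4.

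Throughout, $0<\varepsilon\le1/16$ and $0<\delta\le1/20$. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.2 Diagnostic regions

Following Anonymous (2027), let $\mathcal X_{ij}(u)=\{x:|\mu_i(x)-\mu_j(x)|\ge u\}$. The *disagreement region* and its probability are
$$\mathcal X_{ij}=\{x:\mu_i(x)\ne\mu_j(x)\},\qquad \rho_{ij}=\mathcal D(\mathcal X_{ij}).$$
For binary scores, $\mathcal X_{ij}(u)=\mathcal X_{ij}$ for every $u\in(0,1]$.

Outside Theorem 1, assume $\rho_{ij}>0$ for $i\ne j$. Since $\mathcal X_{ij}\subseteq\mathcal X_{ik}\cup\mathcal X_{kj}$, the function $\rho$ is a metric on the agents. We call $\rho_{ij}$ the *length* of the pair. Its *margin* is
$$m_{ij}=\mathbb E[\mu_i(X)-\mu_j(X)\mid X\in\mathcal X_{ij}]=\frac{V_i-V_j}{\rho_{ij}}.$$

An *$\varepsilon$-ranking* places $i$ above $j$ whenever $m_{ij}\ge\varepsilon$. If all margins have magnitude at least $\varepsilon$, it is the exact ranking by deployment value, however small the value gaps are.

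### 2.3 Query generation

A *faithful generator* takes a pair $(i,j)$ and returns an independent draw from $\mathcal D(\cdot\mid\mathcal X_{ij})$. In each round, a procedure either calls this generator on a pair of its choice or draws from $\mathcal D$. It observes only the scores. In particular, it receives no lengths, importance weights, or query features.

Faithfulness is stronger than always returning a diagnostic query, and some such condition is needed. Suppose two agents differ on just two very rare queries, one favoring each agent. A generator that returns them equally often, whatever their probabilities, reveals nothing about which agent is better.

## 3 Algorithm

### 3.1 Overview

A query that separates $i$ and $j$ also separates some adjacent pair on every path from $i$ to $j$. Samples for a sparse collection of short pairs can therefore cover all disagreement regions. There are two obstacles. The short pairs must be found without trying every pair. Their samples must also be weighted by unknown lengths, without errors accumulating along long paths.

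The algorithm first groups the agents at successively smaller scales. It then runs *epochs*. One epoch takes $O(K)$ expected rounds and, up to a constant in variance, is worth one direct sample for every pair.

### 3.2 Cells and hierarchies

A *cell* consists of a set $S$ of agents, a scale $s>0$, a set $N\subseteq S$ of at least two *centers*, a spanning tree on $N$, and an assignment $p:S\to N$. It satisfies three conditions.

- **(C1)** Every tree edge, and every pair $(v,p(v))$, has length at most $10s$.
- **(C2)** Distinct centers are at least $s/2$ apart.
- **(C3)** The procedure knows numbers $d(a,b)$ within a factor two of $\rho_{ab}/s$ for all $a,b\in N$. It also knows $t=s/\rho_{zz'}$ exactly for one tree edge $zz'$, called the *reference edge*.

The procedure knows the sets, the tree, and the assignment. It does not know $s$.

A *hierarchy* is a rooted tree whose internal nodes are cells and whose leaves are single agents. The root contains all agents. The children of a cell partition its agents, and there may be only one child. A leaf serves as its own center. We require the following.

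- **(H1)** A child cell of a cell with scale $s$ has scale at most $s/25$.
- **(H2)** Agents in different children of a cell with scale $s$ are at least $s/100$ apart.
- **(H3)** The cells have at most $6K$ centers in total.

Proposition 8 constructs a hierarchy with probability at least $0.9$ in $O(K\log^3K)$ rounds.

### 3.3 Evaluation procedure

**Sampling a cell.** Let $U$ contain the centers of a cell and those of its children. Lemma 7 produces a weighted sample of queries, viewed as a random measure. Its mean is $\mathcal D/s$ restricted to the queries on which $U$ is not unanimous. In an epoch, each cell independently averages $k_0$ such measures, where $k_0$ is a sufficiently large absolute constant. Denote the average by $\bar\nu$.

**Estimating a pair.** Let $\mathcal C_0$ be the lowest cell containing both $i$ and $j$. Let $\mathcal C_1,\dots,\mathcal C_n=\{i\}$ be the nodes below it that contain $i$, and let $a_l$ be the center assigned to $i$ in $\mathcal C_l$. Define $b_l$ similarly for $j$. Then
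$$\mathcal X_{ij}\subseteq\mathcal X_{a_1b_1}\cup\bigcup_{l\ge1}\mathcal X_{a_la_{l+1}}\cup\bigcup_{l\ge1}\mathcal X_{b_lb_{l+1}}.$$
Assign each query in $\mathcal X_{ij}$ to the first listed set containing it. This gives a partition into sets $E_0$, $E_l$, and $E'_l$, and membership can be read from the scores.

Use the subscript $l$ for objects belonging to $\mathcal C_l$. For $1\le l<n$, put $Q_l=t_l\,\bar\nu_{l-1}(\mathcal X_{z_lz'_l})$, which estimates $s_l/s_{l-1}$. Let $Q'_l$ and $\bar\nu'_l$ be the corresponding objects on the branch of $j$. Define
$$F=\bar\nu_0|_{E_0}+\sum_{l\ge1}Q_1\cdots Q_l\,\bar\nu_l|_{E_l}+\sum_{l\ge1}Q'_1\cdots Q'_l\,\bar\nu'_l|_{E'_l}.\tag{1}$$
The epoch records $A_{ij}=\int(\mu_i-\mu_j)\,dF$ and $Z_{ij}=F(\mathcal X)$. All pairs use the same samples.

**Algorithm 1: Ranking with a pair generator**

1. Attempt $n_1=\lceil C\log(1/\delta)\rceil$ independent hierarchy constructions.
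2. On each, run $n_2=\lceil C\log(K/\delta)/n_1\rceil$ blocks of $\lceil C\varepsilon^{-2}\rceil$ epochs.
3. In each block, estimate $m_{ij}$ by $\sum A_{ij}/\sum Z_{ij}$. Use zero if a step is undefined or the block reaches its cap of $O(K\varepsilon^{-2})$ rounds.
4. Let $\hat m_{ij}$ be the median over all blocks.
5. Return these estimates and an ordering with $i$ above $j$ whenever $\hat m_{ij}>\varepsilon/2$, if one exists.

## 4 Theoretical Analysis

We first count the diagnostic queries that can be guaranteed to every pair. We then bound the budgets for ranking and selection, and examine restrictions on evaluation.

### 4.1 Diagnostic-query acquisition

The analysis of DASE uses two thresholds $0<u\le\gamma\le1$. The generator aims for a gap of $\gamma$, and a query counts as diagnostic at a gap of $u$. Put $g=\lfloor\gamma/u\rfloor+1$. Let $M$ be the largest number of edges in a simple graph on $K$ vertices with no cycle of length at most $g$. Let $n_{ij}(B)$ count the queries among the first $B$ that lie in $\mathcal X_{ij}(u)$.

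**Theorem 1 (Simultaneous diagnostic acquisition).** *Suppose scores are noiseless. Let $\mathcal P$ be a nonempty set of pairs, for each of which the generator always returns some query in $\mathcal X_{ij}(\gamma)$. Targeting a pair of $\mathcal P$ with the smallest current count guarantees*
$$\min_{(i,j)\in\mathcal P}n_{ij}(B)\ge\lfloor B/M\rfloor.$$
*For every $K,u,\gamma$, there is such an instance on which no sequence of $B$ queries does better.*

The theorem does not require faithfulness, and its negative half applies to every generator and acquisition rule. Classical extremal bounds give the following values.

| Threshold | Rounds per simultaneous diagnostic query, $M$ |
|---|---|
| $\gamma/2<u\le\gamma$ | $\binom K2$ |
| $\gamma/3<u\le\gamma/2$ | $\lfloor K^2/4\rfloor$ |
| $\gamma/5<u\le\gamma/3$ | $\Theta(K^{3/2})$ |
| $u\le\gamma/(K-1)$ | $K-1$ |

At $u=\gamma/(2k-1)$ with $k$ fixed, the assertion $M=\Theta(K^{1+1/k})$ is the girth conjecture of Erdős (1964). Appendix A proves the theorem.

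Counts alone do not determine margins, because a query generated for one pair is a biased sample for another. The next result corrects this bias for disagreement regions.

### 4.2 Probability of correct ranking and selection

**Theorem 2 (All margins from a near-linear budget).** *With noiseless scores and a faithful generator, Algorithm 1 uses at most*
$$T_\star=CK\left(\frac{\log(K/\delta)}{\varepsilon^2}+\log^3K\,\log\frac1\delta\right)$$
*rounds. With probability at least $1-\delta$, it satisfies $|\hat m_{ij}-m_{ij}|<\varepsilon/2$ for all pairs and returns an $\varepsilon$-ranking.*

Appendices B–D give the proof. Assumption 1 of Anonymous (2027) postulates that integrated prediction error decreases with the diagnostic count. Theorem 2 proves a counterpart for margins and changing pairs. Once $n\ge CK\log^3K\log(1/\delta)$, a budget of $n$ diagnostic queries gives error $O(\sqrt{K\log(K/\delta)/n})$.

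**Theorem 3 (Lower bounds).** *Consider any procedure with budget $T$ in the model of Section 2.3, with binary scores.*

*(a) If it selects the best agent with probability at least $1-\delta$ whenever that agent has margin at least $\varepsilon$ over every other, then $T\ge cK\varepsilon^{-2}\log(1/\delta)$.*

*(b) If it ranks all agents correctly with probability at least $1-\delta$ whenever all margins have magnitude at least $\varepsilon$, then $T\ge cK\varepsilon^{-2}\log(K/\delta)$.*

Thus, for $\varepsilon\le(\log K)^{-3/2}$, the minimax budget for $\varepsilon$-ranking and for estimating all margins is
$$\Theta\big(K\varepsilon^{-2}\log(K/\delta)\big).$$

Part (a) is attained by a standard knockout tournament (Feige et al., 1994). Give each match at stage $l$ a total of $C\varepsilon^{-2}(l+\log(1/\delta))$ queries, so that the best agent loses at that stage with probability at most $\delta2^{-l}$. In the stated range, passing from the winner to the entire ranking only replaces $\log(1/\delta)$ by $\log(K/\delta)$.

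**Corollary 4 (Missed queries and noisy outcomes).** *The conclusions of Theorem 2 hold with probability at least $1-2\delta$ in each of the following cases.*

*(a) Each call returns a faithful draw with conditional probability at least $\bar p$, and otherwise a query outside $\mathcal X_{ij}$. The budget is $O(T_\star/\bar p)$.*

*(b) The generator is faithful, queries can be repeated, and outcomes lie in $[0,1]$ with means $\mu_k(x)$ and independent noise across rounds. Every nonzero gap $|\mu_i(x)-\mu_j(x)|$ is at least a known $\gamma$. The budget is $O(T_\star\gamma^{-2}\log(KT_\star/\delta))$.*

### 4.3 Restricted evaluation

Anonymous (2027) suggests scoring only a subset of agents in each round. The knockout tournament already does so for selection. For ranking, such restrictions are costly.

**Theorem 5 (Quadratic lower bounds).** *In the model of Section 2.3, suppose a procedure with budget $T$ returns an $\varepsilon$-ranking with probability at least $1-\delta$ on every binary instance.*

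*(a) If its requests are chosen in advance, or it observes only the target pair's scores on generated queries, then*
$$T\ge\binom K2\frac{\log(1/(4\delta))}{5\varepsilon^2}.$$

*(b) If each round scores at most $\kappa$ agents, on a new or stored query, then $T\ge\binom K2/(5\kappa)$.*

A round-robin tournament matches (a) up to a logarithm. For fixed $\varepsilon,\delta$ and $\kappa\le K$, splitting each round of Algorithm 1 into $\lceil K/\kappa\rceil$ rounds matches (b) up to logarithms. Appendix E proves Theorems 3 and 5.

## 5 Conclusion

With a faithful generator and noiseless scores, targeting one pair at a time can resolve every margin in nearly linearly many rounds, however rare the disagreements are. This requires adaptive targeting and the scores of agents outside the pair. Our results concern the evaluation framework and do not analyze the particular rule or estimator of DASE. The lower bounds in Theorems 3 and 5 do not cover procedures that exploit informative query features. We have not determined whether the additive term in Theorem 2 can be removed.

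## A Proof for Diagnostic Acquisition

The first argument adapts the greedy spanner analysis of Althöfer et al. (1993). The second is related to the use of graphs without short cycles in embedding lower bounds (Matoušek, 1996).

*Proof of Theorem 1.* Consider the consecutive rounds at whose start the minimum count equals $n$. A pair targeted in this stretch still has count $n$, so no earlier query in the stretch had gap at least $u$ for that pair. In particular, the targeted pairs are distinct.

Suppose they contain a cycle of length $\ell\le g$. The query for its earliest edge has gap at least $\gamma$ across that edge. It has gap less than $u$ across each of the other $\ell-1\le\gamma/u$ edges, contradicting the triangle inequality. Each stretch therefore lasts at most $M$ rounds, which proves the guarantee.

Conversely, let $G$ attain $M$, and let $\mathcal P$ be its edge set. For each edge $e=ab$, create one query with scores
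$$\mu_k(x_e)=\frac\gamma g\min\{g,\operatorname{dist}_{G-e}(a,k)\}.$$
Since $\operatorname{dist}_{G-e}(a,b)\ge g$, the gap across $e$ is $\gamma$. Across any other edge it is at most $\gamma/g<u$. Every query is diagnostic for exactly one of the $M$ pairs, so some pair has count at most $\lfloor B/M\rfloor$. □

## B Estimation without Known Importance Weights

We first compare two lengths that share an agent. The sampler uses the three-state case of the Markov chain tree formula (see Anantharam & Tsoucas, 1989). Fotakis et al. (2022) study related exact sampling from Bradley–Terry comparisons.

**Lemma 6 (Length ratios).** *(a) Given three agents, one can select a side of their triangle with probability proportional to its length in $O(1)$ expected rounds.*

*(b) Let pairs $e,f$ share an agent, and put $\alpha=\rho_e/\rho_f$. In $O(1+\alpha)$ expected rounds, one can produce $R\ge0$ with $\mathbb ER=\alpha$ and $\mathbb ER^2\le\alpha+2\alpha^2$.*

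*Proof.* Let $n(x)\in\{0,2,3\}$ count the sides whose regions contain $x$. From side $e$, generate a query and move to a uniformly chosen side whose region contains it. The transition probability is $J(e,f)/\rho_e$, where
$$J(e,f)=\int_{\mathcal X_e\cap\mathcal X_f}\frac{d\mathcal D(x)}{n(x)}$$
is symmetric.

Choose a side $f$ uniformly and draw one transition from each other side. Accept if following these arrows leads from both other sides to $f$. The probability of choosing and accepting $f$ is
$$\frac{\rho_f}{3\rho_1\rho_2\rho_3}\big[J(1,2)J(1,3)+J(1,2)J(2,3)+J(1,3)J(2,3)\big],$$
which is proportional to $\rho_f$.

Label the sides so that $\rho_1\ge\rho_2\ge\rho_3$. Since $\mathcal X_1\triangle\mathcal X_2\subseteq\mathcal X_3$, we have $\mathcal D(\mathcal X_1\cap\mathcal X_2)\ge\rho_2/2$. Side 2 thus moves to side 1 with probability at least $1/6$. Side 3 moves to another side with probability at least $1/2$. A trial accepts with probability at least $1/36$, and repeating trials proves (a).

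For (b), return 1 if $e=f$. Otherwise, repeat (a) and count the occurrences of $e$ before the first $f$. This geometric variable has mean $\alpha$ and second moment $\alpha+2\alpha^2$. By the triangle inequality, the expected number of repetitions is at most $2(1+\alpha)$. □

Multiplying these estimates along a spanning tree would accumulate variance. The next lemma instead compares pairs of geometrically increasing lengths. Few long pairs are needed, so they can be measured more precisely.

**Lemma 7 (Sampling a cell).** *For a cell with scale $s$ and any $N\subseteq U\subseteq S$, put $\mathcal X_U=\bigcup_{v,w\in U}\mathcal X_{vw}$. In $O(|U|)$ expected rounds, one can produce a nonnegative random measure $\nu$, supported on evaluated queries, such that every measurable $E\subseteq\mathcal X_U$ satisfies*
$$\mathbb E\nu(E)=\frac{\mathcal D(E)}s,\qquad \mathbb E\nu(E)^2\le C\left(\frac{\mathcal D(E)}s+\frac{\mathcal D(E)^2}{s^2}\right).\tag2$$

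*Proof.* In the first two steps, measure lengths in units of $s$.

**Choosing pairs of increasing length.** Put $N_0=N$. For $l\ge1$, choose a maximal subset $N_l\subseteq N$ with pairwise $d$-values at least $2^l$. Let $h\ge0$ be the first index with $|N_{h+1}|=1$. For $l\le h$, points of $N_l$ are at least $2^{l-1}$ apart, and every center is within $2^{l+1}$ of $N_l$. Also, $N$ has diameter at most $2^{h+3}$.

For $l\le h$, the open balls of radius $2^{l-2}$ around $N_l$ are disjoint. Each contains at least $2^{l-2}/10$ centers, because the tree leaves it in steps of length at most 10. Therefore
$$|N_l|\le40|N|2^{-l}.\tag3$$

Redefine both $N_{h+1}$ and $N_{h+2}$ to be a fixed two-point subset $\{y,y'\}$ of $N_h$. For $l\le h+1$ and $a\in N_l$, let $q_l(a)$ be the second-nearest point of $N_{l+1}$ according to $d$. The point $a$ itself counts as nearest if it belongs to that set. We claim that
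$$c2^l\le\rho_{a,q_l(a)}\le C2^l.\tag4$$

By (C3), it suffices to bound the second-smallest true distance from $a$ to $N_{l+1}$. Separation gives the lower bound. For $l\ge h$, the diameter gives the upper bound. For $l<h$, label each center by a nearest point of $N_{l+1}$, and let $b$ be the label of $a$. Some tree edge joins a center labeled $b$ to one with a different label $b'$. Hence $\rho_{bb'}\le2^{l+3}+10$, and both $b$ and $b'$ are within $C2^l$ of $a$. This proves (4).

Starting from any center $a$ and applying $q_0,\dots,q_{h+1}$ gives a *ladder* of pairs. Consecutive pairs share an agent and have comparable lengths. The last pair is always $yy'$.

**Estimating the first pair of each ladder.** For every $l\le h$ and $b\in N_l$, estimate the ratio of the length of $(b,q_l(b))$ to that of the next pair on its ladder. Use the average of $\lceil2^{l/2}\rceil$ independent runs of Lemma 6(b). This average is unbiased, and its second moment is at most $1+C2^{-l/2}$ times its squared mean. By (3), the total expected cost is $O(|N|)$.

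Each ladder uses one independent estimate per level, and $\prod_l(1+C2^{-l/2})$ is bounded. The product along the ladder of $a$ is therefore unbiased for $\rho_{a,q_0(a)}/\rho_{yy'}$, with second moment at most $C$ times its squared mean.

With fresh samples, estimate the reciprocal ratios along the ladder of $z$ in the same way. Also estimate $\rho_{z,q_0(z)}/\rho_{zz'}$. The product of these estimates, divided by $t$, is unbiased for the length of $yy'$ and satisfies the same moment bound. This costs $O(|N|)$ more expected rounds.

Returning to the original units and multiplying, we obtain variables $L_a\ge0$ with
$$\mathbb EL_a=\rho_{a,q_0(a)}/s,\qquad \mathbb EL_a^2\le C\qquad(a\in N).$$

**Weighting the queries.** Extend the tree to $U$ by adding the edges $(v,p(v))$ for $v\in U\setminus N$. For each edge $e$, choose an endpoint $a\in N$. Obtain an independent estimate $R_e$ of $\rho_e/\rho_{a,q_0(a)}\le C$ from Lemma 6(b), and put $W_e=R_eL_a$. Independence of the $R_e$, together with $\mathbb EL_aL_b\le C$, gives
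$$\mathbb EW_e=\frac{\rho_e}s,\qquad \mathbb EW_e^2\le C\frac{\rho_e}s,\qquad \mathbb EW_eW_f\le C\frac{\rho_e\rho_f}{s^2}\quad(e\ne f).\tag5$$

The regions of the tree edges cover $\mathcal X_U$. As in Karp & Luby (1983), order the edges and let $B_e$ be the part of $\mathcal X_e$ outside all earlier regions. Generate a fresh query $x_e$ for each edge, and set
$$\nu(E)=\sum_eW_e\mathbf 1\{x_e\in E\cap B_e\}.$$
The indicators are independent of each other and of the weights, with means $\mathcal D(E\cap B_e)/\rho_e$. This gives the mean in (2). By (5), the diagonal and off-diagonal terms of $\mathbb E\nu(E)^2$ give the two terms of its bound. □

## C Building the Hierarchy

Hierarchies of separated centers are standard in metric algorithms (see Har-Peled & Mendel, 2006). Here the distances cannot be queried directly and the metric need not have low dimension. Lemma 7 compensates by estimating all distances in a working set from one shared sample.

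**Proposition 8 (Hierarchy construction).** *A hierarchy can be constructed with probability at least $0.9$ in $O(K\log^3K)$ rounds.*

*Proof.* Each estimate below will meet its stated tolerance except with conditional probability $cK^{-4}$, where $c$ is sufficiently small. We analyze the construction up to its first inaccurate estimate.

**Sorting from a base.** Each cell has a *base* agent $o\in S$ and a list of its other agents such that
$$v\text{ precedes }w\quad\Longrightarrow\quad\rho_{ow}\le9\rho_{ov}.\tag6$$
To create a list, choose a uniformly random splitter $w$ among the agents to be sorted. For each other $v$, estimate $\rho_{ov}/(\rho_{ov}+\rho_{ow})$ to within $1/12$. Lemma 6(a) does this in $O(\log K)$ expected rounds, since these two sides make up at least half the perimeter.

Place $v$ before $w$ if the estimate exceeds $2/3$, after $w$ if it is below $1/3$, and in a middle group with $w$ otherwise. Recurse on the two outer groups. They contain only agents that are truly farther from $o$ than $w$ and truly closer, respectively. The usual quicksort recurrence thus gives $O(|S|\log|S|)$ expected comparisons. Distances in the middle group are within a factor three of $\rho_{ow}$, which yields (6).

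Given such a list with first agent $f$, we can form a *restart cell*. Take $N=\{o,f\}$, $p\equiv o$, $s=\rho_{of}$, and $d(o,f)=t=1$. Conditions (C1)–(C3) follow from (6). The root is a restart cell with a uniformly random base.

**Splitting a cell.** Let the cell have scale $s$ and base $o$, and put $r=s/100$.

*Step 1.* For $k=|N|,2|N|,4|N|,\dots$, let $U$ consist of $N$, $o$, and the first $k$ listed agents, or all of them if fewer remain. Obtain symmetric estimates satisfying
$$|d'(v,w)-\rho_{vw}/r|\le0.01\max\{1,\rho_{vw}/r\}\qquad(v,w\in U).\tag7$$
By (2), it suffices to average a constant number of copies of $100\nu(\mathcal X_{vw})$ and take the median of $O(\log K)$ such averages. The expected cost is $O(|U|\log K)$.

Stop when $U=S$ or when the $k$th listed agent $w$ has $d'(o,w)\le0.05$. By (6) and (7), every agent outside $U$ is then within $0.54r$ of $o$.

*Step 2.* Extend $N$ to a maximal subset $N'\subseteq U$ with pairwise $d'>1$. This is possible because old centers are at least $50r$ apart. Assign each member of $N'$ to itself and each other $v\in U$ to a member with $d'\le1$. Assign agents outside $U$ to the same member as $o$. By (7), members of $N'$ are at least $0.99r$ apart, and every agent is within $2r$ of its assigned member.

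*Step 3.* Link members of $N'$ when $d'\le6$. Each connected component, with its assigned agents, becomes a child. Linked members are at most $7r$ apart and unlinked members are at least $5r$ apart. Agents in different children are therefore at least $r$ apart, proving (H2). Each child is connected internally by steps of length at most $7r$.

A child with one agent is a leaf. The child containing $o$ inherits the base and the restricted list. Every other non-leaf child draws a uniformly random base and sorts its agents.

If a child contains at least two members of $N'$, use them as centers, with the assignment from Step 2 and a spanning tree of links. Choose a tree edge $zz'$ and set $t=1/d'(z,z')$. This defines a scale in $[0.98r,1.02r]$, and (C1)–(C3) hold with $d=d'$. Any remaining non-leaf child has diameter at most $4r$ and becomes a restart cell. In both cases the scale is at most $4r$, proving (H1).

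**Counting centers.** A restart cell has diameter at least its scale $s$, while any restart cell below it has diameter at most $s/25$. The agent sets of restart cells are thus distinct. They are nested or disjoint and have size at least two, so there are at most $K-1$ of them.

Call a center *new* if it was not a center of the parent cell. An agent loses center status only at a restart, and each restart removes at most one parent center. There are therefore at most $2K$ occurrences of new centers.

In a cell that is not a restart, old centers are at least $50r$ apart and tree edges have length at most $7r$, where $r$ refers to the parent's split. Every old center has a new neighbor, and no two old centers share one. At least half the centers are new. The total number of centers is at most $4K+2(K-1)$. This proves (H3) and termination.

**Counting rounds.** For a cell, let $\varphi$ count the agents at distance at least $r/225$ from its base. If Step 1 continues past $k$, then (6) and (7) give $k\le\varphi$. Splitting the cell therefore costs $O((|N|+\varphi)\log K)$ expected rounds.

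By (C1), a cell has diameter at most $10(K+1)s$. An agent $v$ contributes to $\varphi$ only when
$$s/22500\le\rho_{ov}\le10(K+1)s.$$
By (H1), this happens $O(\log K)$ times for each base used with $v$. Let $H_v$ count the bases drawn for sets containing $v$. Including sorting, the expected cost is
$$O\Big(K\log K+\log^2K\sum_v\mathbb EH_v\Big).\tag8$$

It remains to bound $\mathbb EH_v$. Let $S_1\supseteq S_2\supseteq\cdots$ be the successive sets containing $v$ for which a base is drawn. Put $S_k=\varnothing$ if that stage is not reached. For $w\in S_k$, let $b(w)$ be the least possible length of the longest step on a path from $v$ to $w$ within $S_k$. This function is fixed before the base $o$ of $S_k$ is drawn.

Suppose $S_{k+1}$ is created by a split with parameter $r$. Applying (H2) to this split and the earlier ones shows that $S_{k+1}$ is at distance at least $r$ from $S_k\setminus S_{k+1}$. The latter set contains $o$, so $b(o)\ge r$.

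If $S_{k+2}$ exists, it comes from splitting a cell of scale at most $4r$. It is therefore connected by steps of length at most $28r/100<r$. Hence
$$S_{k+2}\subseteq\{w\in S_k:b(w)<b(o)\}.$$
Since $o$ is uniform, $\mathbb E|S_{k+2}|\le\mathbb E|S_k|/2$. It follows that
$$\mathbb EH_v\le\sum_{k\ge1}\min\{1,K2^{-\lfloor(k-1)/2\rfloor}\}=O(\log K),$$
and (8) is $O(K\log^3K)$.

Before the first error there are at most $3K$ cells and $O(K^4)$ estimates. Choose their confidence so that the probability of any error is at most $0.05$. Stop the construction at twenty times its expected-cost bound. Markov's inequality adds at most $0.05$ to the failure probability. □

## D Correct Ranking from the Hierarchy

*Proof of Theorem 2.* Fix a valid hierarchy. By (H3), the sets $U$ used in an epoch have total size at most $13K$. Lemma 7 shows that an epoch costs $O(K)$ expected rounds.

Fix a pair and use the notation of (1). We have $\mathbb EQ_l=s_l/s_{l-1}\le1/25$. Also $t_l\le2$, and the reference edge of $\mathcal C_l$ has length at most $10s_l\le s_{l-1}$. Thus (2) gives $\operatorname{Var}Q_l\le C/k_0$. Choose $k_0$ so that $\mathbb EQ_l^2\le1/4$.

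The factors $Q_1,\dots,Q_l,\bar\nu_l$ come from different cells and are independent. The corresponding term of (1) therefore has mean $\mathcal D|_{E_l}/s_0$. Summing over the partition gives
$$\mathbb EF=\mathcal D|_{\mathcal X_{ij}}/s_0.$$

Put $\lambda=\rho_{ij}/s_0$. By (H2), $\lambda\ge1/100$, so (2) gives $\|\bar\nu_0(E_0)\|_2\le C\lambda$. For $l\ge1$, condition (C1) gives $\mathcal D(E_l)\le\rho_{a_li}+\rho_{ia_{l+1}}\le20s_l$. Consequently,
$$\|Q_1\cdots Q_l\,\bar\nu_l(E_l)\|_2\le C2^{-l}.$$
The same holds on the branch of $j$. Minkowski's inequality now yields
$$\mathbb EZ_{ij}=\lambda,\qquad \mathbb EA_{ij}=\lambda m_{ij},\qquad |A_{ij}|\le Z_{ij},\qquad \mathbb EZ_{ij}^2\le C\lambda^2.\tag9$$

By Chebyshev's inequality, with probability at least $0.95$ a block's averages of $A_{ij}$ and $Z_{ij}$ are both within $\lambda\varepsilon/8$ of their means. Their ratio then has error at most $(\varepsilon/4)/(1-\varepsilon/8)<\varepsilon/2$. Capping the block at twenty times its expected-cost bound leaves success probability at least $0.9$.

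By Proposition 8 and Hoeffding's inequality, at least $0.8n_1$ constructions are valid with probability at least $1-\delta/2$. Conditional on such constructions, the blocks are independent, and their expected success fraction for each pair is at least $0.72$. Hoeffding's inequality and a union bound make all medians accurate except with probability $\delta/2$. The caps give the budget $T_\star$.

On this event, $m_{ij}\ge\varepsilon$ implies $\hat m_{ij}>\varepsilon/2$, which in turn implies $V_i>V_j$. The constraints in the last step of Algorithm 1 are therefore acyclic, and any ordering that respects them is an $\varepsilon$-ranking. □

*Proof of Corollary 4.* For (a), discard queries outside the requested region. A binomial tail bound shows that $O((T_\star+\log(1/\delta))/\bar p)=O(T_\star/\bar p)$ calls supply all required draws except with probability $\delta$.

For (b), evaluate each query $C\gamma^{-2}\log(KT_\star/\delta)$ times. Declare two agents tied when their empirical means differ by less than $\gamma/2$. All declarations are correct except with probability $\delta$. Apart from ties, the algorithm uses scores only in $A_{ij}$. There, replace $\mu_i(x)-\mu_j(x)$ by the outcome difference from one fresh evaluation. In a run that is given the true ties, this preserves (9). The actual run agrees with that run unless a declaration is wrong. □

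## E Lower Bounds

We use the Bretagnolle–Huber inequality: for distributions $P,Q$ and any event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}\tag{10}$$
(Tsybakov, 2009, Chapter 2). Between Bernoulli laws with means $a$ and $b$, we have $\mathrm{KL}\le\chi^2=(a-b)^2/[b(1-b)]$.

**Private regions.** Give each agent $k$ a region of mass $\omega_k>0$, with the regions disjoint. On a fraction $(1+\theta_k)/2$ of its region, agent $k$ alone scores 1. On the remainder, it alone scores 0. Outside these regions, all agents score 1. Then
$$m_{ij}=\frac{\omega_i\theta_i-\omega_j\theta_j}{\omega_i+\omega_j}.$$
In proving Theorem 3, we may also reveal which region was sampled. The law of this label, given the request, does not depend on $\theta$. Each round then supplies at most one Bernoulli observation about one $\theta_k$.

Part (a) below follows the bandit argument of Mannor & Tsitsiklis (2004). Part (b) uses pairs at separated scales, a device also used by Chierichetti et al. (2026).

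*Proof of Theorem 3.* For (a), take equal masses, $\theta_1=2\varepsilon$, and all other parameters zero. Some region $k\ne1$ is sampled at most $T/(K-1)$ times in expectation. Changing $\theta_k$ to $4\varepsilon$ makes $k$ the best agent, and both instances satisfy the margin condition. By the chain rule, the divergence between the transcripts is at most $18\varepsilon^2T/(K-1)$. Inequality (10) gives
$$T\ge\frac{K-1}{18\varepsilon^2}\log\frac1{4\delta}.$$

For (b), let $n=\lfloor K/2\rfloor$ and $\omega_k=8^{-\lceil k/2\rceil}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Set $\theta_{2l-1}=1/2+2\varepsilon\sigma_l$ for $l\le n$, and set all other parameters to $1/2$. Then $m_{2l-1,2l}=\varepsilon\sigma_l$, while all other margins exceed $1/4$ in magnitude. A correct ranking recovers every sign.

Let $\Lambda_l$ be the likelihood ratio of the true $\sigma_l$ to its opposite. Given the signs and the past, each round multiplies $\prod_l\Lambda_l$ by a factor with mean at most $1+27\varepsilon^2$. By Markov's inequality, $\prod_l\Lambda_l\le2e^{27\varepsilon^2T}$ with probability at least $1/2$. On that event, the arithmetic–geometric mean inequality gives
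$$W:=\sum_l\Lambda_l^{-1}\ge w_0:=\frac n2e^{-27\varepsilon^2T/n}.$$

The likelihood factors over the signs, so the posterior $\pi$ satisfies
$$\pi(\sigma)=\prod_l(1+\Lambda_l^{-1})^{-1}\le(1+W)^{-1}.$$
If $\hat\sigma$ is correct with probability at least $1-\delta$, then
$$\mathbb E\pi(\sigma)=\mathbb E\sum_\tau\pi(\tau)^2\ge\mathbb E\pi(\hat\sigma)^2\ge(1-\delta)^2.$$
Therefore $2\delta\ge w_0/[2(1+w_0)]$, which implies $w_0\le5\delta$. Rearranging gives
$$T\ge\frac n{27\varepsilon^2}\log\frac n{10\delta}\ge\frac{cK}{\varepsilon^2}\log\frac K\delta.\qquad\square$$

The final proof hides one informative pair among near-ties, as in lower bounds for preference models (Falahatgar et al., 2017).

*Proof of Theorem 5.* Let $P_0$ be the private-region instance with all masses equal to $\omega$ and all $\theta_k=0$. For a pair $\{a,b\}$ and a sign $\sigma$, form $P_{ab}^\sigma$ by making two changes.

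- Replace the regions of $a$ and $b$ by one shared region of mass $\omega$. There, $a$ and $b$ share a fair binary score, and all other agents have the opposite score.
- Add a region of mass $\omega^2$ on which exactly one of $a,b$ scores 1, with $a$ doing so with probability $(1+\sigma\varepsilon)/2$. The other agents share an independent fair binary score.

Then $m_{ab}=\sigma\varepsilon$, so an $\varepsilon$-ranking determines $\sigma$.

Let $\omega\to0$ with $T$ fixed. The transcript laws converge in total variation, and the error guarantee passes to the limit. In that limit, deployment draws give every agent score 1, and only the request $\{a,b\}$ reaches the added region. Write $L=\binom K2$.

If requests are chosen in advance, some pair $\{a,b\}$ is requested at most $T/L$ times in expectation. The divergence between the transcripts under $P_{ab}^+$ and $P_{ab}^-$ is at most $5\varepsilon^2T/L$. Inequality (10) gives the first claim of (a).

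If only the target pair is scored, every generator call under $P_0$ yields a fair coin. The same holds under $P_{ab}^\sigma$, except for the request $\{a,b\}$. Choose a pair requested at most $T/L$ times in expectation under $P_0$. Choose $\sigma$ so that the output orders $a,b$ contrary to $\sigma$ with $P_0$-probability at least $1/2$. Each request for this pair contributes divergence $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$. Data processing gives
$$\varepsilon^2T/L\ge\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\delta)\big)\ge\tfrac12\log\frac1{4\delta},$$
which completes (a).

For (b), say that a round *exposes* $\{a,b\}$ if its query was generated for a pair containing one of these agents and the other is scored. A round exposes at most $2\kappa$ pairs. Some pair is therefore exposed with $P_0$-probability at most $2\kappa T/L$.

For each possible request, the scores whose observation would not expose this pair have the same joint law under $P_0$ and $P_{ab}^\sigma$. The two runs can thus be coupled to agree until exposure. Choosing $\sigma$ as above gives $\delta\ge1/2-2\kappa T/L$. Since $\delta\le1/20$, we conclude that $T\ge L/(5\kappa)$. □
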